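# JAMMING UNDER EVERY BASIS RULE, AND A LINEARLY CONVERGENT REMEDY, FOR REDUCED-GRADIENT PROJECTION ON DEGENERATE POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a simplex, or on any nondegenerate polyhedron, a reduced-gradient projection step can be written in closed form from a basis of the constraint matrix. On a degenerate polyhedron, the algorithm of Luo and Tseng solves a quadratic program instead. We ask whether a good choice of bases would make this unnecessary, and show that it would not. There is a routing problem with six arcs and strongly convex quadratic costs for which, from an open set of starting points, every feasible descent sequence of closed-form steps stays away from the optimum, whatever the bases and stepsizes. We then show that one change suffices: some small variables are rounded to zero before the formula is applied. For every polyhedron in standard form and every stepsize, a finite sequence of simplex pivots yields a feasible step of this kind. The resulting algorithm converges linearly for the objectives considered by Luo and Tseng, with no nondegeneracy assumption. A damped version achieves the decrease guaranteed for gradient projection up to a factor that depends only on the constraint matrix and is $O(n^2)$ for network problems. No polynomial bound on the number of pivots per step is claimed.

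**Key words.** reduced gradient, degeneracy, jamming, anticycling, local error bound, linear convergence

**AMS subject classifications.** 90C25, 90C30, 90C52

## 1. Introduction.

The problem studied here is

$$\text{minimize } f(x)\quad\text{subject to } x\in\mathcal X=\{x\in\Re^n\mid Bx=c,\ x\ge0\},\tag{1.1}$$

where $B$ is an $l\times n$ matrix of rank $l$ and $1\le l<n$. Following Luo and Tseng [LuT93], we take

$$f(x)=g(Ex)+\langle q,x\rangle,\tag{1.2}$$

with $\nabla g$ Lipschitz continuous and strongly monotone, and we suppose that the solution set $\mathcal X^*$ is nonempty. The optimal value is $v^*$, and $L>0$ is a Lipschitz constant of $\nabla f$.

A *basis* is a set $J$ of $l$ indices for which the column submatrix $B_J$ is invertible. Its complement is always denoted by $N$. The *reduced gradient* at $x\in\mathcal X$ is

$$r=\nabla f(x)-B^T(B_J^T)^{-1}\nabla_Jf(x),$$

and the *basic step* from $x$ with stepsize $\alpha>0$ is

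$$x'_N=[x_N-\alpha r_N]_+,\qquad x'_J=B_J^{-1}(c-B_Nx'_N).\tag{1.3}$$

The step is *feasible* if $x'_J\ge0$. The steps of Wolfe's reduced gradient method [Wol63] are of this form. So are those of the unscaled Bertsekas algorithm on a simplex [BeG87], where taking for $J$ an index of least partial derivative makes (1.3) feasible for every $\alpha$.

Luo and Tseng placed these steps in a class of reduced-gradient projection (RGP) algorithms and proved linear convergence for the class by means of a local error bound. Their active-set-type algorithm [LuT93, Example 4.3] reduces to (1.3) when there is a basis whose variables all exceed a fixed threshold. Such a basis always exists, for a small enough threshold, if $\mathcal X$ is nondegenerate. Otherwise their step requires the solution of a quadratic program.

Degeneracy is an old difficulty for reduced gradient methods. The classical convergence analyses, such as [Hua75] and [YuH79], assume it away, as does the finite termination result of Kallio and Porteus [KaP78] for linear objectives. Dembo and Klincewicz [DeK85] choose the basis so that moving the variables that are off their bounds does not disturb the basic variables that are on them. The degenerate case is also the subject of [KlS75], which we have not been able to consult. Recent methods for general polyhedra fall back on projection onto $\mathcal X$ [HaZ16], [TaT24]. Others solve linear programs over a bounded $\mathcal X$, at a rate that depends on its shape and hence on $c$ [LaJ15].

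This leaves the following question. A degenerate point has many bases, and we are free to choose among them. *Can the bases and stepsizes always be chosen so that (1.3) converges, and if not, how little must be changed?*

We give two results. The first is that no choice works in general (Theorem 3.2). Wolfe's well-known example of jamming [Wol72] has a gradient that is not Lipschitz continuous, and that kind of jamming is cured by bending the search path along the bounds [McC69], as (1.3) does. In our example the objective is a strongly convex quadratic, and a feasible descent step exists at every nonoptimal point. Nevertheless, every feasible descent sequence from an open set of starting points jams, even one planned with full knowledge of $f$.

The second result is that it suffices to replace (1.3) by the *rounded step*

$$x'_N=[z_N-\alpha r_N]_+,\qquad x'_J=B_J^{-1}(c-B_Nx'_N),\qquad z_k\in\{x_k,0\}\quad\forall k,\tag{1.4}$$

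where $r$ is still evaluated at $x$. For every $x\in\mathcal X$ and *every* $\alpha>0$, a finite pivoting procedure finds $J$ and $z$ such that (1.4) is feasible and $\|x-z\|^2$ is at most a constant times $\alpha\langle\nabla f(x),x-x'\rangle$ (Theorem 4.2). The constant depends only on $B$. Thus the Bertsekas algorithm, including its feasibility for all stepsizes, has a counterpart on every polyhedron.

This counterpart converges linearly (Theorem 5.2), and under strict complementarity it rounds only finitely often (Corollary 5.3). Its worst-case constants are exponential in $n$. A damped version has constants polynomial in $n$ and a condition number of $B$ (Theorem 5.4). We know of no earlier result that rules out all basis rules, and of no earlier linear rate for closed-form reduced-gradient steps on arbitrary degenerate polyhedra.

Section 2 collects the facts we use, and §3 contains the counterexample. The pivoting procedure and the two algorithms are described in §4 and their rates are established in §5. Extensions and open questions are in §6.

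All norms are Euclidean. We write $[\cdot]_+$ and $[\cdot]^+_{\mathcal X}$ for the projections onto the nonnegative orthant and onto $\mathcal X$, and $\phi(x)$ for the distance from $x$ to $\mathcal X^*$. Linear convergence means R-linear convergence.

## 2. Technical preliminaries.

For a basis $J$, let $T=-B_J^{-1}B_N$, with rows indexed by $J$ and columns by $N$. If $Bd=0$, then $d_J=Td_N$. Consequently,

$$\langle\nabla f(x),d\rangle=\langle r_N,d_N\rangle,\qquad\|d\|\le\chi\|d_N\|\qquad\text{whenever }Bd=0,\tag{2.1}$$

where

$$\chi=\max_J\,(1+\|B_J^{-1}B_N\|^2)^{1/2}.$$

If $B$ is totally unimodular, the entries of $T$ are $0$ or $\pm1$, so $\chi^2\le1+l(n-l)$. For the unit simplex, $\chi^2=n$.

We measure progress against the quantity

$$M_\alpha(x)=\max_{\xi\in\mathcal X}\Big\{\langle\nabla f(x),x-\xi\rangle-\frac1{2\alpha}\|\xi-x\|^2\Big\},\qquad x\in\mathcal X.$$

It is nonnegative, is nondecreasing in $\alpha$, and vanishes exactly on $\mathcal X^*$. The maximum is attained at the gradient projection step. Hence, by the inequality

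$$f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\frac L2\|x'-x\|^2,\tag{2.2}$$

gradient projection with stepsize $1/L$ is guaranteed to decrease $f$ by $M_{1/L}(x)$.

We use two published results. The first is the local error bound of [LuT92], which is contained in [LuT93, Theorem 3.2]. Let $R(x)=\|x-[x-\nabla f(x)]^+_{\mathcal X}\|$.

**LEMMA 2.1.** *For each $v\ge v^*$ there are $\epsilon,\kappa>0$ such that $\phi(x)\le\kappa R(x)$ for all $x\in\mathcal X$ with $f(x)\le v$ and $R(x)\le\epsilon$.*

The second is due to Bland [Bla77].

**LEMMA 2.2.** *The simplex method makes only finitely many pivots if the entering variable is always the one of least index with negative reduced cost, and the leaving variable is always the one of least index attaining the minimum ratio.*

## 3. A problem on which every basis rule fails.

One unit of flow is to be sent from an origin to a destination. Two parallel arcs, with flows $u_1,u_2$, lead from the origin to an intermediate node. Two more, with flows $v_1,v_2$, lead from there to the destination. Two direct arcs carry flows $s_1,s_2$. The problem is

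$$\begin{aligned}\text{minimize}\quad&\sum_{i=1}^2\Big(u_i+v_i+\frac{u_i^2+v_i^2}{20}+\frac{s_i^2}2\Big)\\ \text{subject to}\quad&u_1+u_2=v_1+v_2,\quad v_1+v_2+s_1+s_2=1,\quad u,v,s\ge0.\end{aligned}\tag{3.1}$$

Put $S=u_1+u_2$ and $\delta=s_1-s_2$. On the feasible set,

$$f=2S+\frac{\|u\|^2+\|v\|^2}{20}+\frac{(1-S)^2+\delta^2}4\ \ge\ \frac{1+\delta^2}4.\tag{3.2}$$

The unique solution is therefore $u=v=0$, $s_1=s_2=\frac12$, and $v^*=\frac14$.

The bases are the sets of two arcs taken from different parallel pairs. The reduced gradient of a nonbasic arc is the marginal cost of the cycle that it forms with the basis.

The idea of the example is that each basic step reduces $S$ at a definite rate but cannot make it zero. This bounds the sum of the stepsizes.

**LEMMA 3.1.** *Let $x$ be feasible for (3.1) with $S>0$, and let $x'$ be a feasible basic step from $x$, for any basis, with $0<\alpha<10$. Then*

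$$0<S'\le S-\alpha,\qquad|\delta'-\delta|\le3(S-S').$$

*Proof.* Every basis contains a $u$-arc or a $v$-arc. By symmetry we may assume that it contains $u_j$. The parallel arc $u_k$ is nonbasic, with reduced gradient $(u_k-u_j)/10$. Hence

$$u_k'=\Big(1-\frac\alpha{10}\Big)u_k+\frac\alpha{10}u_j>0.$$

Since $x'$ is feasible, $S'\ge u_k'>0$.

Suppose that the other basic arc is a $v$-arc. Both direct arcs are then nonbasic. Their marginal costs are at most 1 and that of the basic path is at least 2, so each of their flows increases by at least $\alpha$. The two increases sum to $S-S'$. Thus $S-S'\ge2\alpha$ and $|\delta'-\delta|\le S-S'$.

Suppose instead that the other basic arc is a direct arc. Both $v$-arcs are then nonbasic, with reduced gradients at least $2-1=1$. Therefore

$$S'=v_1'+v_2'\le[v_1-\alpha]_++[v_2-\alpha]_+\le[S-\alpha]_+,$$

and $S'>0$ gives $S'\le S-\alpha$. The nonbasic direct arc has reduced gradient $\pm\delta$, and $|\delta|\le1$, so its flow changes by at most $\alpha$. As $s_1+s_2$ increases by $S-S'$, we obtain $|\delta'-\delta|\le2\alpha+(S-S')\le3(S-S')$. □

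**THEOREM 3.2 (jamming under every rule).** *Let $x^0$ be feasible for (3.1) with $0<S^0<\frac1{100}$ and $\frac3{10}<\delta^0<\frac12$. Let $x^0,x^1,\dots$ be obtained by feasible basic steps, with arbitrary bases and arbitrary stepsizes $\alpha^\nu>0$. Suppose that for each $\nu$ either $f(x^{\nu+1})\le f(x^0)$ or $\alpha^\nu<10$. Then*

$$\sum_\nu\alpha^\nu\le S^0\qquad\text{and}\qquad f(x^\nu)>v^*+\frac1{64}\quad\forall\nu.$$

*Proof.* We show by induction that every stepsize is less than 10. Suppose that this holds for the steps leading to $x^\nu$. By Lemma 3.1,

$$S^\nu>0,\qquad\sum_{i<\nu}\alpha^i\le S^0,\qquad\delta^\nu\ge\delta^0-3S^0>\frac14.\tag{3.3}$$

Assume that $\alpha^\nu\ge10$. If both direct arcs are nonbasic, their flows increase by at least 10, contrary to feasibility. Otherwise the nonbasic direct arc has reduced gradient $\pm\delta^\nu$, so its new flow is either greater than $\frac52$ or zero. The first alternative is infeasible. In the second, with $S'=S^{\nu+1}$,

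$$f(x^{\nu+1})\ge2S'+\tfrac12(1-S')^2\ge\tfrac12,$$

whereas the identity in (3.2) gives $f(x^0)<0.34$. This contradicts the hypothesis.

Thus (3.3) holds for all $\nu$, and (3.2) gives the bound on $f(x^\nu)$. □

The theorem is not vacuous, because a feasible basic step that decreases $f$ exists at every nonoptimal point (Corollary 4.3). The failure is also tied to the formulation. In terms of its six path flows, (3.1) is a problem over a simplex, for which the Bertsekas algorithm converges linearly [LuT93, Corollary 5.4].

The RGP class requires feasibility for all stepsizes below a fixed multiple of $1/\|\nabla f(x)\|$, and it allows any variable with zero reduced gradient to be adjusted freely. Lemma 3.1 shows that no RGP algorithm for (3.1) can always take its multiplier vector from a basis. Indeed, if $u_1\ne u_2$, $v_1\ne v_2$, and $s_1\ne s_2$, then no nonbasic reduced gradient vanishes, so the step must be (1.3). It is then infeasible for $S\le\alpha<10$, and $S$ can be arbitrarily small.

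## 4. Rounded RGP algorithms.

In (3.1) the obstruction is a nonbasic variable that is very small but has almost no incentive to decrease. Rounding removes it. However, rounding changes the basic variables, and a change of basis changes the reduced gradient, so $J$ and $z$ must be found together.

The following procedure does this. Its pattern of moving toward a target, holding a blocking variable, and releasing it later is that of [Wol76] and [MuS78]. Here the target is always given by a closed formula, and no least squares problem is solved. For later use, we impose nonnegativity only on a given set $Z\subseteq\{1,\dots,n\}$.

**Exchange procedure.** The input is $x\in\mathcal X$, $\alpha>0$, the set $Z$, and any basis $J$. The vector $w=\nabla f(x)$ stays fixed, while $N$, $r$, and $T$ refer to the current basis. Start with $y=z=x$ and $H=\emptyset$.

*Step 1.* Define $\bar y$ by $B\bar y=c$ and

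$$\bar y_k=\begin{cases}z_k-\alpha r_k,&k\in N\setminus Z,\\ [z_k-\alpha r_k]_+,&k\in(N\cap Z)\setminus H,\\ 0,&k\in H.\end{cases}$$

If $\bar y_Z\ge0$, go to Step 2. Otherwise go to Step 3.

*Step 2.* Set $y:=\bar y$. If $r_k\ge0$ for all $k\in H$, stop. Otherwise remove from $H$ the least index $k$ with $r_k<0$, and return to Step 1.

*Step 3.* Move $y$ toward $\bar y$ as far as the condition $y_Z\ge0$ permits. Let $j$ be the least index in $Z$ with $y_j=0>\bar y_j$. Choose any $k\in N\setminus H$ with $T_{jk}(\bar y_k-y_k)<0$. Replace $j$ by $k$ in the basis, set $z_j:=0$, add $j$ to $H$, and return to Step 1.

The relations

$$By=c,\qquad y_Z\ge0,\qquad H\subseteq N\cap Z,\qquad y_H=z_H=0$$

hold throughout. In Step 3, $j$ is basic because $\bar y_{N\cap Z}\ge0$. A suitable $k$ exists because

$$0>\bar y_j-y_j=\sum_{k\in N\setminus H}T_{jk}(\bar y_k-y_k),$$

and $T_{jk}\ne0$ ensures that the new set is a basis.

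A *pass* is an execution of Step 1 followed by Step 2 or Step 3. It involves at most one simplex pivot.

**LEMMA 4.1.** *The function*

$$Q=\langle w,y-x\rangle+\frac1{2\alpha}\|(y-z)_N\|^2$$

*is initially zero and never increases. A move of $y$ by a vector $d$ decreases $Q$ by at least $\|d_N\|^2/(2\alpha)$.*

*Proof.* Fix $J$, $H$, and $z$. By (2.1), on the set $By=c$ the function $Q$ differs by a constant from

$$\sum_{k\in N}\Big(r_ky_k+\frac1{2\alpha}(y_k-z_k)^2\Big).$$

Hence $\bar y$ minimizes $Q$ subject to $By=c$, $y_{N\cap Z}\ge0$, and $y_H=0$. The current $y$ satisfies these constraints, so the derivative of $Q$ along the segment from $y$ to $\bar y$ is nonpositive throughout. Expanding the quadratic $Q$ about the end point of the move gives the stated decrease.

The exchange in Step 3 deletes from $Q$ the nonnegative term $(y_k-z_k)^2/(2\alpha)$. It inserts the corresponding term for $j$, which is zero because $y_j=z_j=0$. Changing $H$ does not affect $Q$. □

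The lemma shows the purpose of rounding. Without the assignment $z_j:=0$, the exchange could increase $Q$.

**THEOREM 4.2 (a feasible step for every stepsize).** *The exchange procedure terminates. The number $K$ of passes in which $y$ moves is at most $\bar K=n(n+1)3^n$. On termination, $By=c$, $y_Z\ge0$, $z_k\in\{x_k,0\}$ for $k\in Z$, $z_k=x_k$ for $k\notin Z$, and*

$$y_k=[z_k-\alpha r_k]_+\quad(k\in N\cap Z),\qquad y_k=z_k-\alpha r_k\quad(k\in N\setminus Z).\tag{4.1}$$

*Moreover, with $\Delta=\langle\nabla f(x),x-y\rangle$,*

$$\|(y-z)_N\|^2\le2\alpha\Delta,\tag{4.2}$$

$$\max\{\|y-x\|^2,\|z-x\|^2\}\le2K\chi^2\alpha\Delta,\tag{4.3}$$

$$M_\alpha(x)\le\Delta+\frac1{2\alpha}\|z-x\|^2.\tag{4.4}$$

*In particular, if $Z=\{1,\dots,n\}$, then $y$ is a feasible rounded step (1.4).*

*Proof.* Divide the passes into *rounds*, each ending with an execution of Step 2. Step 3 decreases $|N\setminus H|$ by one, so a round has at most $n-l+1\le n$ passes.

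Just after the assignment $y:=\bar y$ in Step 2, the value of $Q$ is determined by $(J,H,z)$. There are at most $3^n$ pairs $(J,H)$, and $z$ takes at most $n+1$ values during the procedure. By Lemma 4.1 and (2.1), $Q$ decreases strictly in every round in which $y$ moves. Such rounds therefore end with distinct triples $(J,H,z)$, and $K\le\bar K$.

Suppose that the procedure does not terminate. Then $y$ is eventually constant. Consider an execution of Step 2 after that time. Let $F=N\setminus H$ just before an index $k$ is removed from $H$.

Since $z_k=0$ and $r_k<0$, the next target has $\bar y_k=-\alpha r_k>0=y_k$, and it agrees with $y$ in all other nonbasic coordinates. Because $y$ does not move, the next pass uses Step 3. The entering index must be $k$, and the leaving index is the least $j\in J\cap Z$ with $y_j=0$ and $T_{jk}<0$. After this exchange, $N\setminus H$ is again $F$. Any further execution of Step 3 in the same round makes this set smaller.

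It follows that $F$ can only shrink from one round to the next, so it is eventually constant. From then on, each round contains exactly one exchange, of the kind just described. Consider the linear program

$$\begin{aligned}\text{minimize}\quad&\langle w,\xi\rangle\\ \text{subject to}\quad&B\xi=c,\quad\xi_F=y_F,\quad\xi_Z\ge0,\quad\xi_i\ge y_i-1\ \ (i\notin Z),\end{aligned}$$

with the variables $\xi_F$ eliminated. For each remaining basis, the nonbasic variables are those in $H$, their reduced costs are the $r_k$, and the basic feasible solution is $y$. Each exchange is a degenerate simplex pivot that obeys the rule of Lemma 2.2. There cannot be infinitely many such pivots, so the procedure terminates.

On termination, $z_k=0$ and $r_k\ge0$ for $k\in H$, so (4.1) holds for these indices. For the other nonbasic indices it holds by the definition of $\bar y$. Inequality (4.2) is the statement $Q\le0$.

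To prove (4.3), let $d^1,\dots,d^K$ be the nonzero moves of $y$. The final value of $Q$ is at least $-\Delta$. Hence (2.1) and Lemma 4.1 give $\sum_i\|d^i\|^2\le2\chi^2\alpha\Delta$. Define $V_k=\sum_i|d_k^i|$. Then

$$\|V\|^2\le\Big(\sum_i\|d^i\|\Big)^2\le2K\chi^2\alpha\Delta.$$

Clearly $|y_k-x_k|\le V_k$. If $z_k\ne x_k$, then $y_k$ was zero at some time, so $|z_k-x_k|=x_k\le V_k$. This proves (4.3).

Finally, define $e$ by $e_N=(y-z)_N$ and $e_J=0$, and put $\lambda=r+e/\alpha$. By (4.1), $\lambda\ge0$ and $\langle\lambda,y\rangle=0$. Thus, for every $\xi\in\mathcal X$,

$$\langle w+e/\alpha,\,y-\xi\rangle=\langle\lambda,y-\xi\rangle\le0.\tag{4.5}$$

Since $\langle e,y-z\rangle=\|e\|^2$, it follows that

$$\begin{aligned}\alpha\langle w,y-\xi\rangle&\le\langle e,\xi-x\rangle+\langle e,x-z\rangle-\|e\|^2\\&\le\tfrac12\|\xi-x\|^2+\tfrac12\|x-z\|^2.\end{aligned}$$

Adding $\alpha\Delta$ to both sides, rearranging, and maximizing over $\xi$ gives (4.4). □

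A special case supplies the fact used after Theorem 3.2.

**COROLLARY 4.3.** *At every $x\in\mathcal X\setminus\mathcal X^*$ there is a basis for which the basic step (1.3) is feasible and decreases $f$ for all sufficiently small $\alpha>0$.*

*Proof.* Run the procedure with stepsize 1 and $Z=\{k\mid x_k=0\}$. Then $z=x$, so (4.4) gives $\Delta>0$. By (4.1), the basic step for the final basis equals $x+\alpha(y-x)$ when $\alpha$ is small. This point is feasible for small $\alpha$ because $y_Z\ge0$, and $y-x$ is a descent direction because $\Delta>0$. □

We can now state the two algorithms. In both, each call of the procedure may start from any basis.

*Algorithm A (rounded RGP).* Fix $\alpha_0>0$ and $\beta\in(0,1)$. Given $x\in\mathcal X$, run the procedure with $Z=\{1,\dots,n\}$ and $\alpha=\alpha_0,\alpha_0\beta,\alpha_0\beta^2,\dots$ until

$$f(x)-f(y)\ge\Delta/2.\tag{4.6}$$

The next iterate is $x'=y$.

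If the basic step for the starting basis is feasible, the procedure stops after one pass and returns that step. In particular, on a simplex, with the basis of least partial derivative, Algorithm A takes the steps of the Bertsekas algorithm.

The second algorithm enforces only the bounds of the small variables and leaves the others to a ratio test. Separating the nearly active bounds from the rest is a classical device [Zou60], [Ber82]. Here the dividing line is found by bisection.

*Algorithm B (damped version).* Let $\alpha=1/L$. Given $x\in\mathcal X$, sort its coordinates as $x_{(1)}\le\dots\le x_{(n)}$, and let $Z_s$ consist of the indices of the first $s$. Let $y^s$ and $\Delta_s$ be the output of the procedure for $Z=Z_s$. Call $s\in\{0,\dots,n\}$ *admissible* if

$$\|x_{Z_s}\|^2\le\alpha\Delta_s,\tag{4.7}$$

and call $n+1$ inadmissible. By (4.2), $0$ is admissible. Find by bisection an admissible $s$ such that $s+1$ is inadmissible, and put $d=y^s-x$. If $d=0$, set $x'=x$. Otherwise set

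$$x'=x+td,\qquad t=\min\Big\{\bar t,\ \frac{\Delta_s}{L\|d\|^2}\Big\},$$

where $\bar t$ is the largest number in $[0,1]$ with $x+\bar td\ge0$.

The bisection does not require admissibility to be monotone in $s$. It uses at most $1+\lceil\log_2(n+1)\rceil$ calls of the procedure.

## 5. Convergence of rounded RGP algorithms.

We first put the error bound argument of [LuT92] and [LuT93] in a form that covers both algorithms.

**LEMMA 5.1.** *Let $\{x^\nu\}\subseteq\mathcal X$. Suppose that there are positive constants $a,\theta,C$ such that, for all $\nu$,*

$$f(x^\nu)-f(x^{\nu+1})\ge\theta M_a(x^\nu),\qquad\|x^{\nu+1}-x^\nu\|^2\le C\big(f(x^\nu)-f(x^{\nu+1})\big).$$

*Then $\{f(x^\nu)\}$ converges linearly to $v^*$, and $\{x^\nu\}$ converges linearly to a point of $\mathcal X^*$.*

*Proof.* We may assume that $a\le1$. For $x\in\mathcal X$, let $\hat x=[x-\nabla f(x)]^+_{\mathcal X}$, so that $\langle\nabla f(x),x-\hat x\rangle\ge R(x)^2$. Taking $\xi=x+a(\hat x-x)$ in the definition of $M_a$ gives

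$$M_a(x)\ge aR(x)^2/2.$$

The values $f(x^\nu)$ are nonincreasing and bounded below. Hence $M_a(x^\nu)\to0$ and $R(x^\nu)\to0$, so Lemma 2.1 applies with $v=f(x^0)$ for all large $\nu$. Take for $\xi$ the solution nearest to $x^\nu$. By convexity,

$$f(x^\nu)-v^*\le M_a(x^\nu)+\frac{\phi(x^\nu)^2}{2a}\le\Big(1+\frac{\kappa^2}{a^2}\Big)M_a(x^\nu).$$

The first hypothesis now shows that $f(x^\nu)-v^*$ eventually decreases by a fixed factor at each iteration. By the second, $\|x^{\nu+1}-x^\nu\|\to0$ linearly. Therefore $\{x^\nu\}$ converges linearly, and its limit is optimal. □

**THEOREM 5.2 (linear convergence).** *The test (4.6) holds whenever $\alpha\le1/(2L\bar K\chi^2)$. For every starting point in $\mathcal X$, the iterates of Algorithm A converge linearly to a point of $\mathcal X^*$, and their objective values converge linearly to $v^*$.*

*Proof.* By (2.2) and (4.3),

$$f(x)-f(y)\ge(1-LK\chi^2\alpha)\Delta,$$

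which proves the first assertion. The accepted stepsizes therefore lie in $[a,\alpha_0]$, where $a=\min\{\alpha_0,\beta/(2L\bar K\chi^2)\}$. For an accepted step, (4.3), (4.4), and (4.6) give

$$M_a(x)\le(1+\bar K\chi^2)\Delta\le2(1+\bar K\chi^2)\big(f(x)-f(y)\big)$$

and

$$\|y-x\|^2\le4\bar K\chi^2\alpha_0\big(f(x)-f(y)\big).$$

Lemma 5.1 applies. □

The lower bound on the stepsize in [LuT93, Lemma 5.1] depends, for the active-set-type algorithm, on $\|\nabla f(x)\|$ and on the threshold for basic variables. The bound above involves neither of these, nor $c$. The proof also shows that a given trial stepsize is accepted as soon as $\alpha\le1/(2LK\chi^2)$, where $K$ is the number of moves actually made in that call.

Although rounding cannot be omitted, it is often transient. The next proof uses the identification argument of Burke and Moré [BuM88].

**COROLLARY 5.3.** *Let $x^*$ be the limit of a sequence generated by Algorithm A. Suppose that, for some $p$, the vector $d^*=\nabla f(x^*)-B^Tp$ satisfies*

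$$d^*\ge0,\qquad\langle d^*,x^*\rangle=0,\qquad x^*+d^*>0.$$

*Then all but finitely many of the accepted steps are basic steps (1.3).*

*Proof.* Let a superscript $\nu$ denote the quantities of the accepted step from $x^\nu$. By (4.6), $\Delta^\nu\to0$. Hence $e^\nu\to0$ by (4.2), and $z^\nu-x^\nu\to0$ by (4.3).

By (4.5), $x^{\nu+1}$ minimizes over $\mathcal X$ the linear function with coefficient vector $\nabla f(x^\nu)+e^\nu/\alpha^\nu$. These vectors tend to $\nabla f(x^*)$. The polyhedron $\mathcal X$ has only finitely many normal cones, and each is closed. Therefore $x^{\nu+1}$ minimizes $\langle\nabla f(x^*),\cdot\rangle$ over $\mathcal X$ for all large $\nu$. This implies $\langle d^*,x^{\nu+1}\rangle=0$.

Thus $x_k^\nu=0$ eventually if $x_k^*=0$. If $x_k^*>0$, then $z_k^\nu-x_k^\nu\to0$ eventually excludes $z_k^\nu=0$. In both cases $z_k^\nu=x_k^\nu$ for all large $\nu$. □

Problem (3.1) satisfies this hypothesis. From the starting points of Theorem 3.2, then, Algorithm A rounds at least once and only finitely often.

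We turn to Algorithm B, whose guarantee does not involve $K$.

**THEOREM 5.4 (comparison with gradient projection).** *For every $x\in\mathcal X$, Algorithm B produces a point $x'\in\mathcal X$ with*

$$f(x)-f(x')\ge\frac{M_{1/L}(x)}{\Gamma},\qquad\Gamma=\max\{18\chi^2,\ 8\chi\sqrt n\}.\tag{5.1}$$

*Its iterates converge linearly to a point of $\mathcal X^*$. If $B$ is totally unimodular, then $\Gamma=O(n^2)$.*

*Proof.* Write $M=M_\alpha(x)$, where $\alpha=1/L$. In a call with the set $Z_i$, only coordinates in $Z_i$ are rounded, so $\|z-x\|\le\|x_{Z_i}\|$. Hence (4.4) gives

$$M\le\Delta_i+\frac1{2\alpha}\|x_{Z_i}\|^2,\qquad i=0,\dots,n.\tag{5.2}$$

Since $s$ is admissible, it follows that

$$\Delta_s\ge\tfrac23M.\tag{5.3}$$

If $d=0$, then $\Delta_s=M=0$ and (5.1) holds. Assume that $d\ne0$. By (2.1), (4.2), and (4.7),

$$\|d\|^2\le\chi^2\big(\sqrt{2\alpha\Delta_s}+\|x_{Z_s}\|\big)^2\le6\chi^2\alpha\Delta_s.\tag{5.4}$$

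In particular, $\Delta_s/(L\|d\|^2)\ge1/(6\chi^2)$. By (2.2) and the choice of $t$,

$$f(x)-f(x')\ge\frac{t\Delta_s}2\ge\frac L2\|x'-x\|^2.\tag{5.5}$$

If $t\ge1/(6\chi^2)$, then (5.3) and (5.5) give a decrease of at least $M/(18\chi^2)$.

Otherwise $t=\bar t<1$. Both $x$ and $y^s$ are nonnegative on $Z_s$, so the step is stopped by a coordinate outside $Z_s$. Hence $s<n$ and $t\ge x_{(s+1)}/\|d\|$. Since $s+1$ is inadmissible, (5.2) gives

$$M\le\frac3{2\alpha}\|x_{Z_{s+1}}\|^2\le\frac{3n}{2\alpha}\,x_{(s+1)}^2.$$

Combining this with (5.3) and (5.4), we obtain

$$t\Delta_s\ge\sqrt{\frac{2\alpha M}{3n}}\cdot\frac{\sqrt{\Delta_s}}{\chi\sqrt{6\alpha}}\ge\frac{2M}{3\chi\sqrt{6n}}\ge\frac M{4\chi\sqrt n}.$$

Now (5.5) yields (5.1). Linear convergence follows from (5.1), (5.5), and Lemma 5.1. The last assertion follows from $\chi^2\le1+l(n-l)$. □

On the unit simplex, $\Gamma=18n$, and this order cannot be improved for Algorithm B. To see this, let $n$ be even and let $x$ be the barycenter. Let $f$ be the quadratic with identity Hessian for which half the entries of $\nabla f(x)$ equal $\tau$ and the others equal $-\tau$. For small $\tau>0$, only $s=0$ is admissible, and $M_1(x)=n\tau^2/2$. For every basis,

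$$\Delta_0=2n\tau^2,\qquad\|d\|^2=n(n+2)\tau^2.$$

Even an exact line search therefore decreases $f$ by only $4M_1(x)/(n+2)$.

## 6. Concluding remarks.

We have shown that on a degenerate polyhedron the closed-form reduced-gradient step can fail under every choice of bases and stepsizes, and that rounding the blocking variables restores linear convergence on all polyhedra. Two extensions follow directly.

**1. Nonconvex objectives.** Convexity and the form (1.2) play no part in Theorem 4.2 or in the descent estimates of §5. If $\nabla f$ is Lipschitz continuous and $f$ is bounded below on $\mathcal X$, both algorithms satisfy $\sum_\nu R(x^\nu)^2<\infty$. Every cluster point is then stationary.

**2. Diagonal scaling.** A fixed positive diagonal scaling of the step amounts to scaling the columns of $B$. The positive results carry over, with $\chi$ and $L$ computed in the scaled variables.

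Several questions remain. We have no polynomial bound on the number of pivots in the exchange procedure, and we do not claim that it is cheaper than a projection in the worst case. Such a bound would be a strong result: for $x=0$ and $c=0$, the procedure decides by pivoting whether the system $B^Tp\le w$ is consistent. We also do not know whether the factor $K$ in (4.3) can be replaced by a polynomial in $n$ and $\chi$, which would make the damping unnecessary.

Finally, example (3.1) relies on parallel arcs having equal marginal costs at zero flow, so it says nothing about generic objectives. It would be interesting to characterize the polyhedra on which basic steps alone can be made to converge for every objective of the form (1.2).
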